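# Learnability for the Information Bottleneck from One Logistic Bit

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Fischer, Chuang and Tegmark (2019) showed that the Information Bottleneck (IB) objective $I(X;Z)-\beta I(Y;Z)$ prefers a nontrivial representation once $\beta$ exceeds a ratio of two variances. They also showed that the reciprocal of this ratio bounds the initial slope of the Pareto frontier from below. Their key result, the conspicuous subset condition, is the case of an indicator function. We give a short, self-contained proof of these statements for arbitrary $X$ and $Y$. The representation is a single bit with a logistic law, and both informations are bounded using $0<\tanh'\le 1$. The bounds hold at every signal strength and for every square-integrable feature, so the proof needs neither a second-order expansion nor a truncation. For a conspicuous subset, it also gives an explicit encoder and an explicit gain over the trivial representation.

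## 1 INTRODUCTION

Tishby et al. (2000) proposed choosing a representation $Z$ of an input $X$, for predicting a target $Y$, by minimizing

$$\mathrm{IB}_\beta(X,Y;Z)=I(X;Z)-\beta I(Y;Z).$$

A representation that ignores $X$ scores zero. For which $\beta$ can another representation do better?

Wu et al. (2019) give a sufficient condition in terms of a feature $h(X)$ (their Theorem 4), and specialize it to subsets of the input space (their Theorem 5). Their proof expands the informations to second order around a trivial representation. The shorter proofs known to us also rest on a second-order expansion. Such an expansion is controlled for bounded $h$, and a further approximation is needed to reach the full statement.

This paper replaces the expansion by an inequality that holds everywhere. In particular:

- We bound both informations of a logistic bit by variances, with no error terms (Section 4, Theorem 1).
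- We deduce the learnability condition and the slope bound together, by one application of dominated convergence (Section 4, Theorems 2 and 3).
- For subsets, we obtain a quantitative form of the condition without taking any limit (Section 4, Corollary 3.1).

Section 5 compares the argument step by step with the shortest earlier one we know.

### 1.1 A Motivating Example

Suppose that $X$ determines one of two equally likely classes $h(X)=\pm1$, and that $Y$ is this class flipped with probability $0.2$. This idealizes the noisy MNIST task of Wu et al. Let $Z=\pm1$ be a coin with conditional mean $\tanh(\epsilon h(X))$. Then $\mathbb E[Z|Y]=0.6\,Y\tanh\epsilon$, and Theorem 1 gives

$$I(X;Z)\le \tfrac12\epsilon^2,\qquad I(Y;Z)\ge 0.36\cdot\tfrac12\tanh^2\epsilon .$$

Since $\tanh(\epsilon)/\epsilon\to1$, a weakly biased coin has negative objective whenever $\beta>1/0.36\approx2.78$. At $\beta=3$, the choice $\epsilon=1/4$ works. The general proof is this calculation with an arbitrary $h$.

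## 2 RELATED WORK

Wu et al. (2019) introduced IB-Learnability and the conspicuous subset, and Theorems 2 and 3 below are theirs. They compute the first and second variations of the objective at a general encoder, and then reduce to perturbations of product form. They also observe that their condition says that $\sup_Z I(Y;Z)/I(X;Z)$ is at least the squared maximal correlation.

That inequality has a longer history. Ahlswede and Gács (1976) proved its counterpart for the KL contraction coefficient on finite alphabets. Anantharam et al. (2013, Theorem 4) obtain the mutual information form, also on finite alphabets, by comparing the Hessian of $H(Y)-\lambda H(X)$ with its convex envelope. On general alphabets it follows from two results in Polyanskiy and Wu (2017). Their Theorem 2 compares the $\chi^2$ and KL contraction coefficients, and their Theorem 4 passes from KL divergence to mutual information. Our proof does not go through contraction coefficients.

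The closest earlier argument, and the shortest we know, is that of Beigi and Gohari (2016, Example 3, Lemma 5 and Theorem 19), who attribute that theorem to Raginsky (2016). They work on finite alphabets. In the case of mutual information, their argument takes a bit whose *mean* is affine in $h(X)$ and Taylor expands its entropy. The use of a binary representation is therefore not new. We make the *log-odds* linear in $h(X)$, which removes the need for the expansion.

Asoodeh and Calmon (2020, Theorem 4) identify the initial slope of the frontier with the KL contraction coefficient. Ngampruetikorn and Schwab (2021) develop a perturbation theory at the exact onset of learning. These works concern the exact threshold, whereas our subject is the variance bound on it.

The ingredients of our proof are classical. The two halves of Lemma 1 are the binary cases of Pinsker's inequality (Pinsker, 1964) and Hoeffding's lemma (Hoeffding, 1963), and we prove both. Bounding $I(X;Z)$ with a substitute marginal for $Z$ is also standard, and is used in the Variational Information Bottleneck (Alemi et al., 2017). Our contribution is to combine these through the logistic encoder.

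## 3 IB-LEARNABILITY

Let $X$ and $Y$ take values in arbitrary measurable spaces. A representation $Z$ is drawn from an encoder $p(z|x)$, so that $Z-X-Y$ is a Markov chain. Logarithms are natural, and $D(\cdot\|\cdot)$ is the KL divergence.

**Definition 1** (Wu et al., 2019). The pair $(X,Y)$ is *$\mathrm{IB}_\beta$-learnable* if some representation satisfies $I(X;Z)<\beta I(Y;Z)$.

**The Pareto frontier.** The frontier in the information plane is the graph of

$$F(R)=\sup\{I(Y;Z): I(X;Z)\le R\}.$$

We have $F(0)=0$. We bound its slope at the origin from below by bounding $\liminf_{R\downarrow0}F(R)/R$, so no differentiability is assumed.

**The threshold of a feature.** For a real function $h$ with $\mathbb E[h(X)^2]<\infty$, put

$$\beta_0[h]=\frac{\mathbb E[h(X)^2]-(\mathbb E[h(X)])^2}{\mathbb E\big[(\mathbb E[h(X)|Y])^2\big]-(\mathbb E[h(X)])^2}=\frac{\operatorname{Var}h(X)}{\operatorname{Var}\mathbb E[h(X)|Y]}.$$

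**The threshold of a subset.** For a measurable set $\Omega$ of inputs with $0<p(\Omega)<1$, put

$$\beta_0(\Omega)=\frac{\frac1{p(\Omega)}-1}{\mathbb E_{y\sim p(y|\Omega)}\Big[\frac{p(y|\Omega)}{p(y)}-1\Big]}.$$

On a general space, $p(y|\Omega)/p(y)$ means $P(X\in\Omega\,|\,Y=y)/p(\Omega)$, as in Bayes' rule.

Either threshold is $+\infty$ when its denominator vanishes. Infima below range over all such $h$ or $\Omega$.

## 4 SUFFICIENT CONDITIONS FOR IB-LEARNABILITY

We begin with two coins. For $u\in\mathbb R$, let $q_u$ be the law on $\{-1,1\}$ given by

$$q_u(z)=\frac{e^{uz}}{2\cosh u}.$$

Its mean is $\tanh u$, and every law on $\{-1,1\}$ with mean in $(-1,1)$ has this form.

**Lemma 1.** *For all real $u$ and $v$,*

$$(\tanh u-\tanh v)^2\;\le\;2D(q_u\|q_v)\;\le\;(u-v)^2 .$$

The proof, in Appendix A, is one integration. Averaging the upper bound over $X$ and the lower bound over $Y$ gives the next theorem, proved in Appendix B.

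**Theorem 1 (Logistic Bit).** *Let $h(X)$ be square-integrable and let $\epsilon>0$. The encoder $p(z|x)=q_{\epsilon h(x)}(z)$ satisfies*

$$I(X;Z)\le\tfrac12\epsilon^2\operatorname{Var}h(X),\qquad I(Y;Z)\ge\tfrac12\operatorname{Var}\mathbb E\big[\tanh(\epsilon h(X))\,\big|\,Y\big].$$

As $\epsilon\downarrow0$, the ratio of these two bounds tends to $\beta_0[h]$. This gives Theorem 4 of Wu et al., with the details in Appendix C.

**Theorem 2 (Feature Condition).** *Suppose that $X$ and $Y$ are dependent. Then $(X,Y)$ is $\mathrm{IB}_\beta$-learnable for every $\beta>\inf_h\beta_0[h]$. Moreover,*

$$\liminf_{R\downarrow0}\frac{F(R)}R\ge\Big(\inf_h\beta_0[h]\Big)^{-1}.$$

Restricting $h$ to indicator functions gives their Theorem 5, as shown in Appendix D.

**Theorem 3 (Conspicuous Subset Condition).** *Suppose that $X$ and $Y$ are dependent. Then $(X,Y)$ is $\mathrm{IB}_\beta$-learnable for every $\beta>\inf_\Omega\beta_0(\Omega)$. Moreover,*

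$$\liminf_{R\downarrow0}\frac{F(R)}R\ge\Big(\inf_\Omega\beta_0(\Omega)\Big)^{-1}.$$

When $h=\pm1$, we have $\tanh(\epsilon h)=h\tanh\epsilon$ exactly. For subsets we can therefore name a suitable $\epsilon$ and say how much is gained. The calculation is in Appendix E.

**Corollary 3.1.** *Suppose that $\beta>\beta_0(\Omega)$, and put $k=\beta/\beta_0(\Omega)$. Draw $Z$ from $q_\epsilon$ when $X\in\Omega$, and from $q_{-\epsilon}$ otherwise, where $\epsilon=(\sqrt k-1)^{1/2}$. Then*

$$\mathrm{IB}_\beta(X,Y;Z)\le-2\,p(\Omega)\big(1-p(\Omega)\big)\big(\sqrt k-1\big)^2 .$$

## 5 DISCUSSION

**Comparison with the linear encoder.** The argument of Beigi and Gohari, centered at a fair coin, uses $p(z|x)=\frac12(1+\epsilon z h(x))$. For learnability alone on a finite alphabet, it is about as short as ours. The saving appears at the full strength of Theorem 2. If $h(X)$ is unbounded, their formula is not a probability for any $\epsilon>0$. This already happens for a jointly Gaussian pair, where the best feature is linear. Completing that argument takes four steps:

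1. Truncate $h$, and show that the variance ratio converges as the truncation is removed.
2. At a fixed truncation level, expand both informations to second order with a uniform remainder.
3. Choose $\epsilon$ to meet a prescribed rate $R$, allowing for that remainder.
4. Let $R$ tend to zero, and afterwards let the truncation level tend to infinity.

In our proof, Lemma 1 replaces step 2 and leaves no remainder. Step 3 becomes the formula $\epsilon=\sqrt{2R}$ for a feature of unit variance. Steps 1 and 4 become the single limit $\tanh(\epsilon h)/\epsilon\to h$. The same lines cover discrete and continuous data, and bounded and unbounded features.

**Special cases.** The two corollaries of Wu et al. follow by substitution in Theorem 3. If $X$ determines a true class and the labels have class-conditional noise, take $\Omega$ to be the inputs of class $y^*$. This gives

$$\beta_0(\Omega)=\frac{1/p(y^*)-1}{\sum_y p(y|y^*)^2/p(y)-1}.$$

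If $Y=f(X)$ and $0<P(Y=y)<1$ for some $y$, take $\Omega=f^{-1}(y)$. This gives $\beta_0(\Omega)=1$.

**Maximal correlation.** By the characterization of Rényi (1959), $\sup_h1/\beta_0[h]$ is the squared maximal correlation of $X$ and $Y$. It can be strictly smaller than $\sup_Z I(Y;Z)/I(X;Z)$ (Anantharam et al., 2013), so the conditions above are not necessary in general. Neither fact is used in our proofs.

## 6 CONCLUSION

We have reproved the feature and conspicuous subset conditions of Wu et al., including their slope bounds, on arbitrary alphabets. A logistic bit costs at most half the variance of its parameter, and reveals about $Y$ at least half the variance of its conditional mean given $Y$. Comparing the two at weak signal gives the threshold.

# Appendix

Appendices A–C contain the whole proof of Theorem 2. Appendix D specializes it to subsets, and Appendix E proves the quantitative corollary.

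## A Proof of Lemma 1

Replacing $z$ by $-z$ changes the signs of both $u$ and $v$, so we may assume $u\ge v$. The divergence

$$D(q_u\|q_v)=(u-v)\tanh u-\log\cosh u+\log\cosh v$$

vanishes at $u=v$, and its derivative in $u$ is $(u-v)\tanh'u$. Since $0<\tanh'\le1$, for $t\ge v$ we have

$$(\tanh t-\tanh v)\tanh't\;\le\;(t-v)\tanh't\;\le\;t-v .$$

Integrating over $t\in[v,u]$ gives the lemma. ∎

## B Proof of Theorem 1

Put $v=\epsilon\,\mathbb E[h(X)]$. Nonnegativity of divergence and the upper bound in Lemma 1 give

$$I(X;Z)\le I(X;Z)+D(P_Z\|q_v)=\mathbb E\,D(q_{\epsilon h(X)}\|q_v)\le\tfrac12\epsilon^2\operatorname{Var}h(X).$$

By the Markov property, $\mathbb E[Z|Y]=\mathbb E[\tanh(\epsilon h(X))|Y]$. This lies in $(-1,1)$ almost surely, as does $\mathbb E[Z]$. Hence the lower bound in Lemma 1 applies to $P_{Z|Y}$ and $P_Z$, and

$$I(Y;Z)=\mathbb E\,D(P_{Z|Y}\|P_Z)\ge\tfrac12\mathbb E\big[(\mathbb E[Z|Y]-\mathbb E[Z])^2\big]=\tfrac12\operatorname{Var}\mathbb E[Z|Y].\qquad∎$$

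## C Proof of Theorem 2

Fix $h$ with $\beta_0[h]<\infty$, and rescale it so that $\operatorname{Var}h(X)=1$. Given $R>0$, apply Theorem 1 with $\epsilon=\sqrt{2R}$. Then $I(X;Z)\le R$, so

$$\frac{F(R)}R\ge\frac{I(Y;Z)}R\ge\operatorname{Var}\mathbb E\Big[\frac{\tanh(\epsilon h(X))}{\epsilon}\,\Big|\,Y\Big]\;\xrightarrow[R\downarrow0]{}\;\operatorname{Var}\mathbb E[h(X)|Y]=\frac1{\beta_0[h]}.\tag{1}$$

To justify the limit, note that $\tanh(\epsilon h)/\epsilon$ tends to $h$ pointwise and is at most $|h|$ in absolute value. It therefore converges in $L^2$ by dominated convergence. Conditional expectation and variance are both continuous on $L^2$.

If $\beta>\beta_0[h]$, then (1) gives $\beta I(Y;Z)>R\ge I(X;Z)$ for small $R$, so $(X,Y)$ is $\mathrm{IB}_\beta$-learnable. Also, (1) gives $\liminf_{R\downarrow0}F(R)/R\ge1/\beta_0[h]$. Optimizing over $h$ proves both claims. ∎

## D Proof of Theorem 3

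Write $p=p(\Omega)$ and $r(Y)=P(X\in\Omega|Y)/p$, and let $h=\mathbf 1_\Omega$. Then $\operatorname{Var}h(X)=p(1-p)$ and $\mathbb E[h(X)|Y]=p\,r(Y)$. Furthermore, $\mathbb E[r(Y)]=1$ and

$$\mathbb E[r(Y)\,|\,X\in\Omega]=\tfrac1p\,\mathbb E[r(Y)h(X)]=\mathbb E[r(Y)^2].$$

The denominator of $\beta_0(\Omega)$ is therefore $\operatorname{Var}r(Y)$, and

$$\beta_0[h]=\frac{p(1-p)}{p^2\operatorname{Var}r(Y)}=\beta_0(\Omega).$$

Both claims now follow from Theorem 2. ∎

The dependence assumption in Theorems 2 and 3 serves only to make the infima finite. Indeed, if $r(Y)=1$ almost surely for every $\Omega$, then $X$ and $Y$ are independent.

## E Proof of Corollary 3.1

Write $p=p(\Omega)$ and take $h=2\cdot\mathbf 1_\Omega-1$. Then $\operatorname{Var}h(X)=4p(1-p)$. Shifting and rescaling a feature do not change its threshold, so $\beta_0[h]=\beta_0(\Omega)$. Since $\tanh(\epsilon h)=h\tanh\epsilon$, Theorem 1 gives

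$$\mathrm{IB}_\beta(X,Y;Z)\le2p(1-p)\big(\epsilon^2-k\tanh^2\epsilon\big).$$

From $\sinh\epsilon\ge\epsilon$ we get $\tanh^2\epsilon\ge\epsilon^2/(1+\epsilon^2)$. As $1+\epsilon^2=\sqrt k$,

$$\epsilon^2-k\tanh^2\epsilon\le\epsilon^2\big(1-\sqrt k\big)=-\big(\sqrt k-1\big)^2.\qquad∎$$
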